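# Globally Optimal Learning for Elliptical Losses with Misspecified Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph of a Markov random field is nearly always an approximation. Robust elliptical losses are non-convex, and the guarantee of Wald, Noy, Wiesel and Elidan that their stationary points are globally optimal requires the graph to be exactly right.

We determine what happens without this requirement. On a chordal graph, the population loss has a single stationary point up to scale for **every** elliptical distribution, however badly the graph fits it. This covers the Tyler, multivariate $t$, generalized Gaussian and Huber losses, and extends to directed and conditional models. For the Tyler and $t$ losses, the usual reweighting algorithm approaches the best model on the graph from any initialization, using polynomially many samples and no moment assumptions. Chordality is the dividing line. With Tyler's loss, two chordless cycles sharing a vertex already admit sub-optimal local minima. On general graphs with $n$ vertices, approximating the optimal loss within an additive $n^{1-\gamma}$ is NP-hard, even for a known Gaussian distribution.

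## 1 Introduction

Structure in a prediction model is usually chosen for parsimony. A time series is given a short memory, a measuring station is linked to a few neighbors, and a set of stocks is summarized by a tree. Nobody expects the omitted dependencies to vanish. The aim is to find the best model with the chosen structure.

With heavy tailed data, this is commonly done by fitting a structured inverse covariance matrix $\Gamma$ under a robust loss $\rho$:

$$\min_{\Gamma\in\mathcal G}\ \mathcal L_m(\Gamma)=\frac1m\sum_{i=1}^m\rho(\mathbf z_i^\top\Gamma\mathbf z_i)-\log|\Gamma|. \tag{1}$$

Wald et al. [1] asked whether this non-convex problem can be solved efficiently. They proved that its population version has no bad stationary points when the true inverse covariance lies in $\mathcal G$. Their proof differentiates in the direction of the true matrix, so it does not apply when the structure omits even one dependency.

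In this work the elliptical distribution is arbitrary, and the answer turns out to depend on the graph.

- On chordal graphs, including trees and bands, every stationary point is globally optimal and the optimum is unique up to scale (Theorem 1). For the Tyler and $t$ losses, this yields a finite sample guarantee for the algorithm of [1] (Theorem 2).
- Beyond chordal graphs there are bad local minima, already on the $2\times3$ grid (Theorem 3), and the general problem is NP-hard to approximate (Theorem 4).

The positive results come from a convexity property in the Cholesky factor of $\Gamma$. The individual terms of (1) lack this property, but their average over an elliptical distribution has it.

## 2 Formal setting

We write $\rho$ as a function of the squared norm, and put $\psi=\rho'$ and $\varphi(t)=t\psi(t)$. Table 1 lists the main examples.

| Loss | $\rho(t)$ | $\varphi(t)$ |
|---|---|---|
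| Gaussian | $t$ | $t$ |
| Generalized Gaussian, $0<\beta<1$ | $t^\beta$ | $\beta t^\beta$ |
| Multivariate $t$, $\nu>0$ | $(n+\nu)\log(1+t/\nu)$ | $(n+\nu)t/(\nu+t)$ |
| Tyler | $n\log t$ | $n$ |
| Huber | $t/2$ up to $\delta^2$, then $\delta\sqrt t-\delta^2/2$ | $\min\{t,\delta\sqrt t\}/2$ |

Table 1: Losses covered by our analysis.

**Definition 1** *A vector $\mathbf z\in\mathbb R^n$ is elliptical if $\mathbf z=R\Sigma^{1/2}\mathbf u$, where $\Sigma\succ0$, $\mathbf u$ is uniform on the unit sphere, and the scalar $R>0$ is independent of $\mathbf u$.*

This includes the Gaussian scale mixtures of [1].

**Definition 2** *For a graph $G$ with $n$ vertices and edge set $E$, let $L_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside $E$. Its dimension is $k=n+|E|$, and $\mathcal G$ is the set of its positive definite elements.*

The population problem is

$$\mathcal L^*=\inf_{\Gamma\in\mathcal G}\mathcal L(\Gamma),\qquad \mathcal L(\Gamma)=\mathbb E\,\rho(\mathbf z^\top\Gamma\mathbf z)-\log|\Gamma|. \tag{2}$$

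**We assume no relation between $\Sigma$ and $G$.** If $\rho(R^2)$ is not integrable, we subtract it inside the expectation. It does not depend on $\Gamma$.

We also consider structure imposed on a factor of $\Gamma$.

**Definition 3** *Let $1\le q\le n$. A triangular structure is a convex cone $\mathcal W$ of $q\times n$ matrices $W=[W_x\ W_y]$, where $W_y$ is $q\times q$ and lower triangular with positive diagonal. Its loss is*

$$\ell(W)=F(W)-2\log|W_y|,\qquad F(W)=\mathbb E\,\rho(\|W\mathbf z\|^2).$$

*A point $W\in\mathcal W$ is stationary if $\langle\nabla\ell(W),W'-W\rangle\ge0$ for all $W'\in\mathcal W$.*

With $q=n$, this includes every directed acyclic graphical model, possibly with tied entries or sign constraints on $W$.

It also includes chordal graphs, meaning those with no induced cycle of length at least four. Their vertices can be ordered, starting from any chosen clique, so that the earlier neighbors of each vertex form a clique. In this order, $W\mapsto W^\top W$ is a diffeomorphism from the lower triangular matrices with positive diagonal and pattern $G$ onto $\mathcal G$ [2, 3].

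**Application to linear regression** Let $\mathbf z=(\mathbf x,\mathbf y)$ with $q$ labels. Put $\Gamma_{yy}=W_y^\top W_y$, $\Gamma_{yx}=W_y^\top W_x$ and $\hat{\mathbf y}=-\Gamma_{yy}^{-1}\Gamma_{yx}\mathbf x$. Then

$$\ell(W)=\mathbb E\,\rho\big((\mathbf y-\hat{\mathbf y})^\top\Gamma_{yy}(\mathbf y-\hat{\mathbf y})\big)-\log|\Gamma_{yy}|,$$

where $q$ replaces $n$ in Table 1. This is the conditional loss whose analysis was left open in [1]. Graph constraints on $\Gamma_{yy}$ and $\Gamma_{yx}$ give a triangular structure whenever joining all the features into a clique produces a chordal graph.

## 3 Related work

*Unstructured elliptical losses:* Without constraints, uniqueness is classical [4, 5] and is explained by geodesic convexity [6]. Sharp sample bounds and convergence rates are known for Tyler's estimator [7, 8]. Sparsity constraints are generally not preserved along geodesics.

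*Robust graphical models:* Finegold and Drton [9] fit multivariate $t$ graphical models by EM. Vogel and Tyler [10] derive the asymptotics of graphical M-estimators for a correct graph, and leave their uniqueness open. The theorem of [1] allows any linear structure, provided it is correct.

*Chordal structure:* The use of the Cholesky factor is due to Zhang, Wiesel and Greco [2]. They show that the chordal problem is convex, for every sample, when $t\mapsto\rho(t^2)$ is convex. This covers Huber's loss and $\beta\ge1/2$, but not the Tyler and $t$ losses. They leave open the case $\beta<1/2$, uniqueness for banded Tyler estimators, and the need for chordality. We settle the first two at the population limit for elliptical data, and the second also for large samples. We also show that chordality cannot be dropped.

*Spherical means of matrices:* Kovalev [11, Theorem 3.1] recently proved that $A\mapsto\exp\mathbb E\log\|A\mathbf u\|$ is a norm. For Tyler's loss our Lemma 1 is equivalent to this, and we claim no novelty for the lemma in the case of logarithms or pure powers. Our proof also treats losses that are not homogeneous, such as the $t$ loss, under any radial distribution.

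## 4 Globally optimal learning without a correct structure

We work with the following class of losses.

**Assumption 1** *The loss $\rho$ is continuously differentiable on $(0,\infty)$, the function $\varphi$ is positive and concave, and $\mathbb E\varphi(R^2)<\infty$.*

Such a $\varphi$ is nondecreasing, and $\psi$ is nonincreasing, so $\rho$ is concave. Also $\varphi(ct)\le\max\{1,c\}\varphi(t)$, which justifies differentiating under the expectations below. Concavity of $\varphi$ is stronger than the monotonicity conditions of [1], but it holds for all the losses listed there as satisfying them. The moment condition is vacuous for the Tyler and $t$ losses.

Our main tool is a global lower bound on $F$ from its gradient at one point. We write $\|\cdot\|_*$ for the nuclear norm.

**Lemma 1** *Let $\mathbf z$ be elliptical and let Assumption 1 hold. For a $q\times n$ matrix $W$ of rank $q$, put*

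$$B=W\Sigma W^\top,\qquad N=\tfrac12\nabla F(W),\qquad P=\langle N,W\rangle=\mathbb E\varphi(\|W\mathbf z\|^2).$$

*Then $F(W)$ is a strictly increasing function of $B$, and $N=TW\Sigma$ for some $T\succ0$ that commutes with $B$. Moreover, for every $W'$ of rank $q$,*

$$F(W')\ge F(W)+2P\log\frac{\|W'N^\top\|_*}{P}. \tag{3}$$

Proofs not given in the text are in the supplementary material. To see the meaning of (3), suppose that $F$ does not decrease to first order from $W$ toward $W'$. Then $\|W'N^\top\|_*\ge\langle N,W'\rangle\ge P$, so $F(W')\ge F(W)$. The logarithm in (3) is exactly what is needed to absorb the determinant term as well.

**Theorem 1** *Let $\mathbf z$ be any elliptical vector and let Assumption 1 hold.*

*(a) On any triangular structure, every stationary point of $\ell$ is a global minimum, and any two stationary points are proportional.*

*(b) If $G$ is chordal, the same is true of $\mathcal L$ on $\mathcal G$. A stationary point exists provided that*

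$$\varphi\equiv n\qquad\text{or}\qquad\varphi(0+)<n<\varphi(\infty), \tag{4}$$

*as is the case for all the losses in Table 1.*

**Proof** (a) Let $W$ be stationary. Testing with $2W$ and $W/2$ gives $P=q$. For $W'\in\mathcal W$, put $d_i=(W_y')_{ii}/(W_y)_{ii}$. Stationarity now reads $\langle N,W'\rangle\ge\sum_id_i$. Hence

$$\|W'N^\top\|_*\ \ge\ \operatorname{Tr}(W'N^\top)\ \ge\ \sum_id_i\ \ge\ q\Big(\prod_id_i\Big)^{1/q}. \tag{5}$$

By (3), $F(W')\ge F(W)+2\sum_i\log d_i$. That is, $\ell(W')\ge\ell(W)$.

Suppose $W'$ is also stationary. Then equality holds in (3) and throughout (5). Write $W'=YW+Z$ with $Z\Sigma W^\top=0$, so that $W'N^\top=YBT$.

If $Z\ne0$, the matrix $W''=YW+Z/2$ has rank $q$ and satisfies $W''N^\top=W'N^\top$. Also $F(W'')<F(W')$, because $W''\Sigma W''^\top=W'\Sigma W'^\top-\frac34Z\Sigma Z^\top$. This contradicts (3) for $W''$.

So $Z=0$, and $Y=W_y'W_y^{-1}$ is triangular. Equality in (5) forces its diagonal to be constant and $YBT$ to be symmetric. Since $BT\succ0$, the matrix $Y$ is similar to a symmetric matrix. It has only one eigenvalue, so it is a multiple of the identity.

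(b) The first claim follows from (a) through $\Gamma=W^\top W$. For existence, (4) provides a multiple of the identity with $P=n$. Applying (3) there gives

$$\mathcal L(\Gamma)\ge\text{const}+n\log\lambda_{\max}(\Gamma)-\log|\Gamma|\ge\text{const}+\log\frac{\lambda_{\max}(\Gamma)}{\lambda_{\min}(\Gamma)}. \tag{6}$$

A minimizing sequence therefore has bounded condition number. The function $s\mapsto\mathcal L(e^s\Gamma)$ has the nondecreasing derivative $\mathbb E\varphi(e^s\mathbf z^\top\Gamma\mathbf z)-n$. By (4), we can rescale the sequence into a compact subset of $\mathcal G$ without increasing the loss. ∎

**Optimization from samples** Let $S_m(\Gamma)=\frac1m\sum_i\psi(\mathbf z_i^\top\Gamma\mathbf z_i)\mathbf z_i\mathbf z_i^\top$. Algorithm 1 is the iteration of [1, 2], with a rule for choosing the output. On a chordal graph, each step amounts to $n$ weighted least squares regressions.

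---
**Algorithm 1** Minimization majorization

Input: $\Gamma_0\in\mathcal G$ and a number of steps $T$.

For $t=0,\dots,T-1$:

- $\Gamma_{t+1}\leftarrow\arg\min_{\Gamma\in\mathcal G}\ \operatorname{Tr}(S_m(\Gamma_t)\Gamma)-\log|\Gamma|$
- $D_t\leftarrow\operatorname{Tr}(\Gamma_{t+1}^{-1}\Gamma_t)-n-\log|\Gamma_{t+1}^{-1}\Gamma_t|$

Return the $\Gamma_t$ with the smallest $D_t$.

---

The regressor does not depend on the scale of $\Gamma$, so we measure the loss at the best scale.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $G$ be chordal and $\mathbf z$ elliptical. Let Assumption 1 and (4) hold, with $M=\varphi(\infty)<\infty$. Let $\varepsilon,\delta\in(0,1)$, and take*

$$m\ge CnM^2\big(k+\log(1/\delta)\big)/\varepsilon^2$$

*independent samples. With probability at least $1-\delta$, the bound*

$$\min_{c>0}\mathcal L(c\hat\Gamma)\le\mathcal L^*+\varepsilon n$$

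*holds for every stationary point $\hat\Gamma$ of $\mathcal L_m$. It also holds for the output of Algorithm 1, for every $\Gamma_0$ and every $T>Cn(\mathcal L(\Gamma_0)-\mathcal L^*)/\varepsilon^2$. For Tyler's loss, $Cn$ can be replaced by $C$ in both requirements.*

The sample size depends on neither $\Sigma$ nor the law of $R$. For Tyler's loss, $\mathcal L(I)-\mathcal L^*\le n\log\operatorname{cond}(\Sigma)$, since $\Sigma^{-1}$ is the unconstrained optimum. The number of iterations is then logarithmic in the condition number. We also obtain exact uniqueness.

**Corollary 1** *For Tyler's loss, a chordal graph and any elliptical distribution, almost surely $\mathcal L_m$ has exactly one stationary point up to scale for all large $m$.*

## 5 Graphs that are not chordal

When the graph is correct, chordality plays no role in [1]. When it is wrong, even small graphs can trap a descent method. In the next theorem, $\beta=0$ denotes Tyler's loss.

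**Theorem 3** *In each of the following cases, there is a nonsingular Gaussian $\mathbf z$ for which $\mathcal L$ has a local minimum on $\mathcal G$ that is not global.*

*(a) The loss is generalized Gaussian with $0\le\beta<1$, and $G$ is bipartite with $(1-\beta)|E|>n$.*

*(b) The loss is Tyler's, and $G$ consists of two cycles of the same length $j\ge4$ that share one vertex.*

Part (a) covers Tyler's loss on every grid from $2\times3$ upward, and the Laplace loss $\beta=1/2$ on $K_{5,5}$.

Every non-chordal graph has an induced cycle of length at least four. Part (b) therefore shows that the chordal graphs are the **largest** class for which Theorem 1(b) holds, among classes closed under taking induced subgraphs and gluing two graphs at a vertex.

For general graphs, the obstacle is not limited to local search.

**Theorem 4** *Fix $\gamma>0$. Given a graph $G$ and a rational $\Sigma\succ0$, it is NP-hard to approximate $\mathcal L^*$ for Tyler's loss and $\mathbf z\sim\mathcal N(0,\Sigma)$ within an additive error $n^{1-\gamma}$.*

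The exponent is the best possible. For a standard normal $g$, put $\kappa=\mathbb E\log g^2>-1.28$. Concavity of the logarithm gives

$$\kappa\le\mathbb E\log(\mathbf z^\top\Gamma\mathbf z)-\log\operatorname{Tr}(\Gamma\Sigma)\le0.$$

The solution of the convex Gaussian problem minimizes $n\log\operatorname{Tr}(\Gamma\Sigma)-\log|\Gamma|$, so its loss is within $1.28n$ of $\mathcal L^*$.

## 6 Conclusion and future work

For elliptical data, robust structured learning has no bad stationary points at the population limit if the graph is correct [1] or if it is chordal. When neither holds, it is NP-hard in the worst case. This is a reason to triangulate a graph that is only meant as an approximation.

Several questions remain. We have not optimized the polynomial in Theorem 2. Theorem 3 characterizes a class of graphs, and does not decide every individual graph, such as a single four-cycle. Finally, our result on conditional models assumes that features and labels are jointly elliptical, and it would be useful to allow more general features.

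---

# Supplementary Material

## A Proof of Lemma 1

We first prove an inequality on the circle and lift it to the sphere. It yields (3) for diagonal matrices, and the general case follows by a singular value argument. Throughout, $\varphi$ is positive and concave.

**An inequality on the circle.**

**Lemma 2** *Let $a,b>0$, let $\theta$ be uniform, and put $Q=a^2\cos^2\theta+b^2\sin^2\theta$. Then*

$$2(a+b)^2\,\mathbb E\frac{\varphi(Q)\cos^2\theta\sin^2\theta}{Q^2}\ \ge\ \mathbb E\frac{\varphi(Q)}{Q}.$$

**Proof** Differentiating the classical identity $\mathbb E\log Q=2\log\frac{a+b}2$ with respect to $a^2$ and $b^2$ gives

$$\mathbb E\frac{\cos^2\theta}Q=\frac1{a(a+b)},\qquad\mathbb E\frac1Q=\frac1{ab},\qquad\mathbb E\frac{\cos^2\theta\sin^2\theta}{Q^2}=\frac1{2ab(a+b)^2}. \tag{7}$$

The first formula and $(a^2-b^2)\sin^2\theta=a^2-Q$ also give $\mathbb E[\cos^2\theta\sin^2\theta/Q]=1/(2(a+b)^2)$. Hence

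$$h=2(a+b)^2\frac{\cos^2\theta\sin^2\theta}{Q^2}-\frac1Q$$

satisfies $\mathbb Eh=\mathbb E[Qh]=0$. This settles the case $a=b$.

Otherwise we use a sign change argument, as in [12]. The function $Q^2h$ is a concave quadratic in $Q$ that is negative at $Q=a^2$ and $Q=b^2$. Since $\mathbb Eh=0$, it has two roots in between, and it is positive exactly between those roots. Let $l$ be the affine function that agrees with $\varphi$ at the two roots. Concavity gives $(\varphi(Q)-l(Q))h\ge0$. Taking expectations yields $\mathbb E[\varphi(Q)h]\ge0$. ∎

**A correlation inequality on the sphere.** Let $\mathbf u$ be uniform on the sphere in $\mathbb R^q$. For $\sigma\in(0,\infty)^q$, define

$$Q=\sum_i\sigma_i^2u_i^2,\qquad y_i=\frac{\sigma_i^2u_i^2}Q,\qquad p_i=\mathbb E[\varphi(Q)y_i],\qquad P=\sum_ip_i.$$

**Lemma 3** *For $i\ne j$, we have $\mathbb E[\varphi(Q)y_iy_j]\ge p_ip_j/(2P)$.*

**Proof** Take $(i,j)=(1,2)$ and write $(u_1,u_2)=r(\cos\theta,\sin\theta)$. Then $Q=r^2(a^2\cos^2\theta+b^2\sin^2\theta)$, where

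$$a^2=\sigma_1^2+s,\qquad b^2=\sigma_2^2+s,\qquad s=r^{-2}\sum_{i\ge3}\sigma_i^2u_i^2.$$

Given $u_3,\dots,u_q$, the numbers $r,a,b$ are fixed and $\theta$ is uniform. The difference $\Delta=a^2-b^2$ is not random.

Let $\langle\cdot\rangle$ denote expectation under the density $\psi(Q)r^2/Z$, where $Z=\mathbb E[\psi(Q)r^2]$. Put $x=\langle\cos^2\theta\rangle$ and $w=\langle b/(a+b)\rangle$. Then

$$p_1=\sigma_1^2Zx,\qquad p_2=\sigma_2^2Z(1-x),\qquad P=Z(\langle b^2\rangle+\Delta x).$$

Applying Lemma 2 conditionally to $t\mapsto\varphi(r^2t)$ gives

$$2\,\mathbb E[\varphi(Q)y_1y_2]\ge\sigma_1^2\sigma_2^2Z\,\langle(a+b)^{-2}\rangle.$$

Finally, $\Delta/(a+b)^2=1-2b/(a+b)$. Together with the Cauchy–Schwarz inequality, this gives

$$(\langle b^2\rangle+\Delta x)\langle(a+b)^{-2}\rangle\ge w^2+x(1-2w)=(x-w)^2+x(1-x)\ge x(1-x).$$

The last three displays imply the claim. ∎

**Diagonal matrices.** Let $f(\sigma)=\mathbb E\rho(Q)$. We claim that for all $\sigma,\sigma'\in(0,\infty)^q$,

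$$f(\sigma')\ge f(\sigma)+2P\log\Big(\frac1P\sum_ip_i\frac{\sigma_i'}{\sigma_i}\Big), \tag{8}$$

where $p$ and $P$ are evaluated at $\sigma$.

This statement involves $\varphi$ only on a compact subinterval of $(0,\infty)$, and it passes to uniform limits there. We may therefore assume that $\varphi$ is smooth, with $\varphi'>0$, $\varphi(0+)=0$ and $\varphi(\infty)=\infty$. Indeed, take $\min\{\varphi(t),t/\tau\}+\tau t$ for small $\tau$, and average it over dilations of $t$ with a narrow smooth kernel.

We have $\partial f/\partial\log\sigma_i=2p_i$ and $\partial p_i/\partial\log\sigma_j=2H_{ij}$, where

$$H_{ij}=\delta_{ij}p_i-\mathbb E[\varphi(Q)y_iy_j]+\mathbb E[Q\varphi'(Q)y_iy_j].$$

The last term is a positive semidefinite matrix. Using $\sum_iy_i=1$ and then Lemma 3, we get for every $v$

$$v^\top Hv\ \ge\ \sum_{i<j}\mathbb E[\varphi(Q)y_iy_j](v_i-v_j)^2\ \ge\ \frac12\Big(\sum_ip_iv_i^2-\frac{(p\cdot v)^2}P\Big). \tag{9}$$

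The right side is unchanged when a constant is added to all the $v_i$.

Let $\sigma(t)=(1-t)\sigma+t\sigma'$ and $v_i=\dot\sigma_i(t)/\sigma_i(t)$, so that $\dot v_i=-v_i^2$. Keep $P$ at its initial value, and define

$$g(t)=\min_{c>0}\ \big[f(c\,\sigma(t))-2P\log c\big].$$

The bracket is strictly convex in $\log c$. Its minimizer $c(t)$ is the unique scale at which $\sum_ip_i=P$. It is smooth by the implicit function theorem, and $c(0)=1$. Evaluate $p$ and $H$ at $c(t)\sigma(t)$, and put $\tilde v=v+(\dot c/c)\mathbf 1$. Then

$$\dot g=2p\cdot v,\qquad \dot p=2H\tilde v,\qquad \dot p\cdot\mathbf 1=0.$$

By (9),

$$\ddot g=-2\sum_ip_iv_i^2+4\tilde v^\top H\tilde v\ \ge\ -\frac{2(p\cdot v)^2}P=-\frac{\dot g^2}{2P}.$$

So $e^{g/(2P)}$ is convex and lies above its tangent at zero:

$$e^{(g(1)-g(0))/(2P)}\ge1+\frac{\dot g(0)}{2P}=\frac1P\sum_ip_i(\sigma)\frac{\sigma_i'}{\sigma_i}.$$

Since $g(0)=f(\sigma)$ and $g(1)\le f(\sigma')$, this proves (8).

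**General matrices.** The vector $W\mathbf z$ has the law of $R'B^{1/2}\mathbf u$. Here $\mathbf u$ is uniform on the sphere in $\mathbb R^q$, and $0<R'\le R$ is an independent radius whose law does not depend on $W$. Replacing $\varphi(t)$ by the positive concave function $\mathbb E\varphi(R'^2t)$, we may assume that $R'=1$.

Then $F(W)=\mathbb E\rho(\mathbf u^\top B\mathbf u)$, which is strictly increasing in $B$. Also $N=TW\Sigma$, with $T=\mathbb E[\psi(\mathbf u^\top B\mathbf u)\mathbf u\mathbf u^\top]\succ0$. Let $\sigma_i^2$ be the eigenvalues of $B$. By sign symmetry, as in [1], $T$ is diagonal in an eigenbasis of $B$, with entries $p_i/\sigma_i^2$.

The singular values of $TW\Sigma^{1/2}$ are therefore $p_i/\sigma_i$. Let $\sigma_i'$ be those of $W'\Sigma^{1/2}$, arranged in the same order. Von Neumann's trace inequality gives

$$\|W'N^\top\|_*=\|(W'\Sigma^{1/2})(TW\Sigma^{1/2})^\top\|_*\le\sum_ip_i\sigma_i'/\sigma_i.$$

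Since $F(W)=f(\sigma)$ and $F(W')=f(\sigma')$, (8) implies (3). ∎

## B Analysis of the minimization majorization algorithm

In this section $c_0$ and $C$ denote positive absolute constants. Define

$$S(\Gamma)=\mathbb E[\psi(\mathbf z^\top\Gamma\mathbf z)\mathbf z\mathbf z^\top],\qquad P(\Gamma)=\operatorname{Tr}(S(\Gamma)\Gamma),\qquad\|K\|_\Gamma=\|\Gamma^{-1/2}K\Gamma^{-1/2}\|_F.$$

Note that $|\mathbf z^\top K\mathbf z|\le\|K\|_\Gamma\,\mathbf z^\top\Gamma\mathbf z$. We measure the gradient of $\mathcal L$ by

$$r(\Gamma)=\sup\{\langle S(\Gamma)-\Gamma^{-1},K\rangle:\ K\in L_G,\ \|K\|_\Gamma\le1\}.$$

**Lemma 4** *Let $G$ be chordal and let Assumption 1 and (4) hold. If $P(\Gamma)=n$ and $r(\Gamma)\le1/2$, then $\mathcal L(\Gamma)-\mathcal L^*\le4n\,r(\Gamma)$. Every $\Gamma\in\mathcal G$ has a multiple with $P(c\Gamma)=n$ and $r(c\Gamma)\le(1+\sqrt n)\,r(\Gamma)$.*

**Proof** Put $S=S(\Gamma)\succ0$ and $r=r(\Gamma)$. Let $\Gamma_+\in\mathcal G$ solve the Gaussian problem with covariance $S$, so that $S-\Gamma_+^{-1}\perp L_G$. Let $\mu_j$ be the eigenvalues of $\Gamma^{-1}\Gamma_+$, and let $\mu$ be the largest. For $K=\Gamma-\Gamma_+$,

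$$r\|K\|_\Gamma\ge\langle\Gamma_+^{-1}-\Gamma^{-1},K\rangle=\sum_j\frac{(\mu_j-1)^2}{\mu_j}\ge\frac{\|K\|_\Gamma^2}\mu.$$

Thus $\mu-1\le\|K\|_\Gamma\le r\mu$, and so $\log\mu\le2r$.

Let $W,W_+,W'$ be the triangular factors of $\Gamma$, $\Gamma_+$ and any $\Gamma'\in\mathcal G$. By polarization, $W_+^\top W'+W'^\top W_+\in L_G$. Also $\|W_+W^{-1}\|_{\rm op}=\sqrt\mu$. Hence

$$\sqrt\mu\,\|W'SW^\top\|_*\ge\operatorname{Tr}(W'SW_+^\top)=\operatorname{Tr}(W'W_+^{-1})\ge n\Big(\frac{|W'|}{|W_+|}\Big)^{1/n}\ge\frac n{\sqrt\mu}\Big(\frac{|W'|}{|W|}\Big)^{1/n}.$$

Here $N=WS$ and $P=n$, so (3) gives $\mathcal L(\Gamma')\ge\mathcal L(\Gamma)-2n\log\mu$. This proves the first claim.

For the second, choose $c$ using (4), and put $Q=\mathbf z^\top\Gamma\mathbf z$. If $\|K\|_\Gamma\le1$, then

$$\langle\nabla\mathcal L(c\Gamma),cK\rangle-\langle\nabla\mathcal L(\Gamma),K\rangle=\mathbb E\Big[(\varphi(cQ)-\varphi(Q))\frac{\mathbf z^\top K\mathbf z}Q\Big]\le|n-P(\Gamma)|,$$

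because $\varphi(cQ)-\varphi(Q)$ has constant sign. Testing the gradient at $\Gamma$ with $\pm\Gamma$ shows that $|n-P(\Gamma)|\le\sqrt n\,r$. ∎

**Lemma 5** *If $\varphi\le M$, then with probability at least $1-\delta$,*

$$|\langle S_m(\Gamma)-S(\Gamma),K\rangle|\le\eta\|K\|_\Gamma\quad\text{for all }\Gamma\in\mathcal G,\ K\in L_G,\qquad\eta=CM\sqrt{\frac{k+\log(1/\delta)}m}.$$

**Proof** We have $\varphi(Q)=\int_0^M1\{\varphi(Q)>v\}\,dv$, with $\varphi$ continuous and nondecreasing. It therefore suffices to bound by $\eta/M$ the uniform deviation over the functions

$$\mathbf z\mapsto1\{\mathbf z^\top\Gamma\mathbf z>\tau\}\,\frac{\mathbf z^\top K\mathbf z}{\mathbf z^\top\Gamma\mathbf z},\qquad\|K\|_\Gamma\le1.$$

These are bounded by one. In the variables $(\mathbf z,s)$, each subgraph is a fixed Boolean combination of the sets $\{\mathbf z^\top\Gamma\mathbf z-\tau>0\}$, $\{\mathbf z^\top K\mathbf z-s\,\mathbf z^\top\Gamma\mathbf z>0\}$ and $\{s<0\}$. These are positivity sets of vector spaces of functions of dimension at most $2k$. So the class has VC-subgraph dimension $O(k)$.

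For such a class, the expected uniform deviation is at most $C\sqrt{k/m}$ [13, Theorems 2.6.7 and 2.14.1]. The bounded differences inequality completes the proof. ∎

**Proof** [of Theorem 2] Work on the event of Lemma 5. The sample size ensures that $\eta\le c_0\varepsilon/\sqrt n$, with $c_0$ as small as needed. It also ensures $m\ge n$, so the iterates exist almost surely. Every stationary point of $\mathcal L_m$ has $r(\hat\Gamma)\le\eta$.

Now consider one step of the algorithm. Its optimality condition is $S_m(\Gamma_t)-\Gamma_{t+1}^{-1}\perp L_G$. With concavity of $\rho$, this gives $\mathcal L_m(\Gamma_{t+1})\le\mathcal L_m(\Gamma_t)-D_t$. In terms of the eigenvalues $\mu_j$ of $\Gamma_t^{-1}\Gamma_{t+1}$,

$$D_t=\sum_j(\mu_j^{-1}-1+\log\mu_j).$$

By Lemma 5, the change in $\mathcal L-\mathcal L_m$ along the segment from $\Gamma_t$ to $\Gamma_{t+1}$ is at most $\eta$ times

$$\int_0^1\Big(\sum_j\frac{(\mu_j-1)^2}{(1+s(\mu_j-1))^2}\Big)^{1/2}ds\le2\Big(\sum_{\mu_j\in[\frac12,2]}(\mu_j-1)^2\Big)^{1/2}+\sum_{\mu_j\notin[\frac12,2]}|\log\mu_j|\le C(\sqrt{D_t}+D_t).$$

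Therefore $\mathcal L(\Gamma_{t+1})\le\mathcal L(\Gamma_t)-D_t/2+C\eta^2$. Summing over $t$, the selected iterate satisfies

$$D_t\le2(\mathcal L(\Gamma_0)-\mathcal L^*)/T+C\eta^2\le1.$$

Its $\mu_j$ then lie in a fixed compact subinterval of $(0,\infty)$. The optimality condition and Lemma 5 give

$$r(\Gamma_t)\le\eta+\Big(\sum_j(\mu_j^{-1}-1)^2\Big)^{1/2}\le\eta+C\sqrt{D_t}.$$

In both cases $r(\hat\Gamma)\le\varepsilon/(8\sqrt n)$, and Lemma 4 gives the result. For Tyler's loss $P\equiv n$, so no rescaling is needed and $r(\hat\Gamma)\le\varepsilon/4$ suffices. ∎

**Proof** [of Corollary 1] Restrict to $\operatorname{Tr}\Gamma=1$, and let $\bar\Gamma=W^\top W$ be the population optimum. We first show that the Hessian there is positive definite.

Let $\operatorname{sk}A$ denote the antisymmetric part of $A$. On bounded sets, $\|A\|_*-\operatorname{Tr}A$ is at least a positive multiple of $\|\operatorname{sk}A\|_F^2$. To see this, pair $A$ with the orthogonal matrix $e^{s\operatorname{sk}A}$ for a small fixed $s>0$.

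For $W'=(I+X)W\in\mathcal W$ with $X$ small, (3) and (5) therefore bound $\ell(W')-\ell(W)$ below by a positive multiple of

$$\|\operatorname{sk}(XBT)\|_F^2+\sum_{i<j}(X_{ii}-X_{jj})^2.$$

As in the proof of Theorem 1, this quadratic form vanishes for triangular $X$ only if $X$ is a multiple of $I$. So the Hessian is positive definite on the slice.

The sublevel sets of $\mathcal L$ are compact by (6). Apply Theorem 2 with $\delta=m^{-2}$ and use the Borel–Cantelli lemma. Almost surely, all stationary points of $\mathcal L_m$ eventually lie in any given ball around $\bar\Gamma$.

On a small such ball, the first three derivatives of $\log(\mathbf z^\top\Gamma\mathbf z)$ are bounded uniformly in $\mathbf z$. Hence $\mathcal L_m\to\mathcal L$ in $C^2$ there, almost surely and up to additive constants. Eventually $\mathcal L_m$ is strictly convex on the ball and has an interior minimum. ∎

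## C Proof of Theorem 3

For Tyler's loss we restrict $\mathcal G$ to $\operatorname{Tr}\Gamma=1$, which loses nothing by scale invariance. We will find a compact set $\mathcal K$ and a point $\Gamma_2$ with

$$\mathcal L(\Gamma_2)<\min_{\mathcal K}\mathcal L<\min_{\partial\mathcal K}\mathcal L. \tag{10}$$

This gives a local minimum that is not global.

For Gaussian data, the data term is $\mathbb E\rho(\sum_i\lambda_ig_i^2)$, where $\lambda_i$ are the eigenvalues of $\Gamma\Sigma$ and $g_i$ are independent standard normals. It is jointly continuous in $\Gamma\succ0$ and in nonzero $\Sigma\succeq0$. So it suffices to prove (10) for a singular $\Sigma$, and then add a small multiple of the identity to it.

**Bipartite graphs.** Let the sides $V_1,V_2$ have sizes $n_1,n_2$. Let $\mathbf x\sim\mathcal N(0,C_\epsilon)$ in $\mathbb R^2$, with unit variances and correlation $\epsilon$. Put $z_i=x_a$ for $i\in V_a$. Then $\mathbf z^\top\Gamma\mathbf z=\mathbf x^\top A\mathbf x$, where

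$$A_{aa}=\sum_{i\in V_a}\Gamma_{ii},\qquad A_{12}=\sum_{\{i,j\}\in E}\Gamma_{ij}.$$

Since $\operatorname{Tr}A=\operatorname{Tr}\Gamma$, the data term is at least a positive multiple of $(\operatorname{Tr}\Gamma)^\beta$ when $\beta>0$. For Tyler's loss it is bounded below. In both cases $\mathcal L$ has compact sublevel sets.

First let $\epsilon=0$. By Hadamard's inequality and the arithmetic-geometric mean inequality, the minimum over $\{A_{12}=0\}$ is attained at a diagonal matrix $\Gamma^\circ$ with a constant value $\gamma_a$ on $V_a$. Put $Q=\mathbf x^\top A\mathbf x$ and $y_a=A_{aa}x_a^2/Q$ at this point. Stationarity in $\gamma_a$ gives $\mathbb E[\varphi(Q)y_a]=n_a$. Lemma 3, with the radius absorbed into $\varphi$, then gives $\mathbb E[\varphi(Q)y_1y_2]\ge n_1n_2/(2n)$.

Let $J$ be the adjacency matrix of $G$. The function $s\mapsto\mathcal L(\Gamma^\circ+sJ)$ is even. As $\rho''(t)=-(1-\beta)\varphi(t)/t^2$, its second derivative at zero is

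$$\frac{2|E|}{\gamma_1\gamma_2}-\frac{4(1-\beta)|E|^2}{n_1n_2\gamma_1\gamma_2}\,\mathbb E[\varphi(Q)y_1y_2]\le\frac{2|E|}{\gamma_1\gamma_2}\Big(1-\frac{(1-\beta)|E|}n\Big)<0.$$

Choose a small $s>0$ and a level $l$ with $\mathcal L(\Gamma^\circ+sJ)<l<\mathcal L(\Gamma^\circ)$. Define $\mathcal K=\{\mathcal L\le l,\ A_{12}\ge0\}$. This set is compact, $A_{12}>0$ throughout it, and $\mathcal L=l$ on its boundary. So the second inequality in (10) holds. It persists, with the same $\mathcal K$, for a small $\epsilon>0$.

For this $\epsilon$, let $\Gamma_1$ minimize $\mathcal L$ on $\mathcal K$. Obtain $\Gamma_2$ by negating its off-diagonal entries. Since $G$ is bipartite, this is conjugation by a diagonal sign matrix. It preserves $|\Gamma|$ and $|AC_\epsilon|$, and it strictly decreases $\operatorname{Tr}(AC_\epsilon)=\operatorname{Tr}A+2\epsilon A_{12}$. The eigenvalues $\lambda_1\ge\lambda_2$ of $AC_\epsilon$ thus keep their product, while $\lambda_1$ decreases.

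Now write $Q=\lambda_1g_1^2+\lambda_2g_2^2$ and $y_a=\lambda_ag_a^2/Q$. At fixed product and with $\lambda_1>\lambda_2$, the derivative of the data term in $\log\lambda_1$ is

$$\mathbb E[\varphi(Q)(y_1-y_2)]\ge\mathbb E\varphi(Q)\cdot\frac{\sqrt{\lambda_1}-\sqrt{\lambda_2}}{\sqrt{\lambda_1}+\sqrt{\lambda_2}}>0.$$

Here we used (7) and Chebyshev's association inequality, since given the radius both factors are nondecreasing in $\cos^2\theta$. Therefore $\mathcal L(\Gamma_2)<\mathcal L(\Gamma_1)$, which proves (a).

**Two cycles.** Here $n=2j-1$ and $|E|=2j$, so even $j$ is covered by (a).

For odd $j$, take two cycles of length $j-1$ that share a vertex, and attach a pendant vertex to each. This graph is bipartite with $|E|=n+1$, so (10) holds for some nonsingular Gaussian. Its quadratic forms are spanned by the squares $z_i^2$ and the edge monomials.

In each cycle, let $v$ be the pendant vertex, $a$ its neighbor, and $b$ a neighbor of $a$ on that cycle. Replace the monomial $z_az_b$ by $(z_a+\tau z_v)z_b$, keeping the coefficients as parameters. By continuity, (10) persists for a small $\tau>0$.

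Now use $z_v'=z_a+\tau z_v$ as a coordinate in place of $z_v$. The span of $z_a^2,z_az_v,z_v^2$ equals that of $z_a^2,z_az_v',z_v'^2$, and the edge $ab$ has become $vb$. The model is therefore that of two $j$-cycles sharing a vertex. A linear change of coordinates shifts $\mathcal L$ by a constant, so (b) follows. ∎

## D Proof of Theorem 4

**A preliminary inequality.** For $b$ in the probability simplex,

$$\mathbb E\log\sum_ib_ig_i^2\ \ge\ \kappa+(1-\max_ib_i)\log2. \tag{11}$$

The left side is concave in $b$. It equals $\kappa$ at the vertices and $\kappa+\log2$ at the midpoints of edges. If $\max_ib_i\le1/2$, then $b$ is a convex combination of midpoints. If $b_1\ge1/2$, it is a convex combination of $\mathbf e_1$ and of midpoints with total weight $2(1-b_1)$. In both cases (11) follows.

**The reduction.** Take a Max-Cut instance with $d$ vertices and adjacency matrix $J$. The integer

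$$\omega=\min_{\mathbf s\in\{\pm1\}^d}\mathbf s^\top J\mathbf s\le0$$

determines the maximum cut, so it is NP-hard to compute. We may assume that $d$ is large.

Fix an integer $K\ge\max\{40,10/\gamma\}$, and put $N=d^K$, $n=dN$ and $\epsilon=d^{-8}$. Let $G$ be the complete $d$-partite graph with parts of size $N$, and let $V\in\{0,1\}^{n\times d}$ indicate the parts. Define

$$C=I+\epsilon J,\qquad\Pi=I-VV^\top/N,\qquad\Sigma=VCV^\top+\Pi/N\succ0.$$

Thus $\mathbf z=V\mathbf x+\boldsymbol\xi$, with independent $\mathbf x\sim\mathcal N(0,C)$ and $\boldsymbol\xi\sim\mathcal N(0,\Pi/N)$. For $h(\Gamma)=\mathcal L(\Gamma)/n-\kappa-\log n$, we show that

$$\inf_{\mathcal G}h=d^{-9}\omega+O(d^{-10}). \tag{12}$$

An error of $n^{1-\gamma}$ in $\mathcal L^*$ is an error of at most $d^{-10}$ in $\inf h$. Such an approximation therefore determines $\omega$.

**Lower bound.** Normalize $\operatorname{Tr}\Gamma=d$ and put $A=V^\top\Gamma V$. The parts contain no edges, so $A_{aa}$ is the sum of the diagonal entries of $\Gamma$ in part $a$. Hence $\operatorname{Tr}A=d$. Hadamard's inequality and the arithmetic-geometric mean inequality give $\log|\Gamma|\le N\sum_a\log(A_{aa}/N)$.

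Since $\Sigma\succeq VCV^\top$, the top $d$ eigenvalues of $\Gamma\Sigma$ dominate those of $AC$. By (11),

$$h(\Gamma)\ge\log\Big(1+\frac\epsilon d\langle A,J\rangle\Big)+\Big(1-\frac{\lambda_{\max}(AC)}{\operatorname{Tr}(AC)}\Big)\log2+\frac1d\sum_a(A_{aa}-1-\log A_{aa}).$$

The last two terms are nonnegative. As $|\langle A,J\rangle|\le d^2$, the first term is $d^{-9}\langle A,J\rangle+O(d^{-14})$, which is $O(d^{-7})$.

If $h(\Gamma)>0$, there is nothing to prove. Otherwise the last two terms are both $O(d^{-7})$. Using $\|C-I\|_{\rm op}\le d^{-7}$, we obtain

$$\lambda_{\max}(A)\ge d-O(d^{-6}),\qquad A_{aa}=1+O(d^{-3}).$$

So $A$ is a matrix $\mathbf v\mathbf v^\top$ plus a positive semidefinite matrix of trace $O(d^{-6})$, and $v_a^2=1+O(d^{-3})$. With $s_a=\operatorname{sign}v_a$, we have $A_{ab}=s_as_b+O(d^{-3})$. Hence $\langle A,J\rangle\ge\omega-O(1/d)$, which gives the lower bound in (12).

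**Upper bound.** Let $\mathbf s$ attain $\omega$, and put

$$A=\tfrac1NI+\big(1-\tfrac1N\big)\mathbf s\mathbf s^\top,\qquad\Gamma=\tfrac1N\big(\Pi+VAV^\top/N\big).$$

Since $A$ has unit diagonal, $\Gamma\in\mathcal G$. The eigenvalues of $N\Gamma$ are those of $A$, together with ones. Therefore $-\log|\Gamma|\le(n+d)\log N$.

Next, $\mathbf z^\top\Gamma\mathbf z\le X^2+Y$, where $X=\mathbf s^\top\mathbf x$ and $Y=(\|\mathbf x\|^2+\|\boldsymbol\xi\|^2)/N$. The variable $X$ is Gaussian with variance $d+\epsilon\omega\ge d/2$, and $\mathbb EY\le2d/N$. By $\log(1+y)\le4y^{1/4}$ and Hölder's inequality,

$$\mathbb E\log(1+Y/X^2)\le4(\mathbb EY)^{1/4}\big(\mathbb E|X|^{-2/3}\big)^{3/4}=O(N^{-1/4}).$$

It follows that

$$h(\Gamma)\le\log(1+\epsilon\omega/d)+O(N^{-1/4})\le d^{-9}\omega+O(d^{-10}).$$

This proves (12) and the theorem. ∎
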